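# Trading landmarks for time lags: the computational cost of learning Koopman eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketching makes kernel estimators of the Koopman operator affordable, and one of their main uses is to compute eigenvalues. We ask how many kernel evaluations an eigenvalue really costs. The answer depends on the number $T$ of consecutive transitions that are observed together. For Markov processes with a smoothing Koopman operator, we prove that $Q$ adaptive kernel evaluations cannot give an error of smaller order than $Q^{-(1-\kappa^T)/2}$, where $\kappa\in(0,1)$ is determined by the kernel and the amount of smoothing. A cascade of Nyström regressions along time attains this rate up to logarithms for every $T$ when $\kappa\le1/3$, and for $T=1$ throughout the well-specified case. For every $\kappa$, it does so with $2T+O(1)$ lags. As a consequence, one trajectory of length $n$ yields an eigenvalue with error $n^{-1/2}\,\mathrm{polylog}(n)$ in $O(n)$ time, without reversibility and for any positive amount of smoothing. At this cost, a power of $\log n$ is unavoidable. From independent transitions, the same accuracy can require $n^2$ kernel evaluations, up to logarithms.

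## 1 Introduction

Simulations of molecules and fluids produce very long trajectories, from which one often wants only a few numbers, such as relaxation times and oscillation frequencies. For a Markov process $(X_t)$, these are read off the eigenvalues of the Koopman operator
$$(\mathcal Kh)(x)=\mathbf E[h(X_{t+1})\mid X_t=x].$$

Kernel methods estimate $\mathcal K$ with statistical guarantees. Meanti et al. [1] showed that the optimal rate in operator norm survives a projection onto a small set of Nyström landmarks, and used the resulting estimators for the spectral analysis of molecular dynamics. They left open how far the cost can be reduced, and what happens under misspecification. We study both questions for the eigenvalues themselves, over all algorithms that access the data through the kernel.

**Related works.** Learning bounds for kernel Koopman regression were proved in [2], and spectral rates for reversible dynamics in [3]. The latter pass through the operator norm error and inherit its nonparametric rate. Randomized solvers are studied in [1, 4], and learning from one trajectory in [2, 5]. In [1–3], a trajectory is handled by reduction to independent transitions.

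Practitioners know that several time lags can compensate for a poor dictionary. Examples are observable operator models [6], delay embeddings [7] and Mori–Zwanzig memory terms [8, 9]; see [10] for a review. We know of no minimax result that quantifies this exchange. Lower bounds on kernel evaluations are known for optimization problems such as kernel ridge regression [11, 12], and we borrow their idea of hiding information behind an indicator kernel.

Our estimators use the memory recursion of [8], contour integrals for nonlinear eigenproblems [13], the classical two-sided Rayleigh quotient, and multilevel Monte Carlo [14]. Doubly exponential grids like ours also occur in batched bandits [15].

**Contributions.** We show that time lags are a computational resource, and determine their exchange rate against kernel evaluations. The new ingredients are a cascade that moves the expensive part of an eigenfunction to other time frames, where it is small, and a family of Markov chains on which no algorithm can do better.

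The table gives the number of kernel evaluations needed for accuracy $\epsilon$ in the well-specified case, up to logarithms. Here $\tau$ is the embedding exponent of the kernel. Every entry below the first row is minimax optimal.

| Data and method | $\tau=1/2$ | $\tau=1$ |
|---|---|---|
| Operator norm bounds [1, 3] | $\epsilon^{-4}$ | $\epsilon^{-6}$ |
| Independent pairs | $\epsilon^{-3}$ | $\epsilon^{-4}$ |
| Independent triples | $\epsilon^{-9/4}$ | |
| Independent windows of $T$ transitions | $\epsilon^{-2/(1-3^{-T})}$ | |
| One trajectory | $\epsilon^{-2}$ | $\epsilon^{-2}$ |

For the empty cells, our lower bound is attained with six additional lags. The last row also holds under misspecification.

**Structure of the paper.** Section 2 gives the setting, Section 3 the estimators and Section 4 the bounds. The proofs are in the appendices.

## 2 Background

**Notation.** We work in the complex space $L^2_\pi$, with norm $\|\cdot\|$ and the *bilinear* pairing $\langle u,v\rangle=\int uv\,d\pi$. Real operators and their adjoints are extended complex-linearly. For a random variable, $\|Z\|^2=\mathbf E|Z|^2$. The Euclidean norm is $|\cdot|$. The symbols $\lesssim$ and $O$ hide constants depending on the parameters of the assumptions, and $\widetilde O$ also hides powers of logarithms.

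**Setting.** Let $(X_t)_{t\in\mathbb Z}$ be a stationary Markov chain with invariant law $\pi$. Then $\|\mathcal K\|\le1$ and $\mathcal K^*u(x)=\mathbf E[u(X_{-1})\mid X_0=x]$. The target is an isolated eigenvalue $\zeta\ne0$ of $\mathcal K$. A *window of length $T$* is a copy of $(X_0,\dots,X_T)$. The i.i.d. model of [1] is the case $T=1$.

**Kernel-based learning.** Let $k$ be a kernel with separable reproducing kernel Hilbert space $\mathcal H$, feature map $\phi$ and embedding $\Phi^*:\mathcal H\to L^2_\pi$. We write $C=\Phi\Phi^*$, $C_\lambda=C+\lambda I$ and $L=\Phi^*\Phi$.

An algorithm sees the data only through values $k(x,x')$ at pairs of sampled states. It may choose these pairs adaptively and at random, within or across windows. The estimators of [1–4] are of this kind. When we count time, a kernel evaluation or a real operation costs one unit, and dense matrix factorizations have cubic cost.

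## 3 Multi-lag Nyström estimators

Fix a large budget $Q$ and put $\Lambda=\log^3Q$. Each step below uses fresh independent windows. The exponent $\tau$ is that of Assumption 4.1.

**Nyström regression.** A dictionary of *level* $M\ge1$ consists of $m=\lceil M\Lambda\rceil$ independent landmarks $\tilde x_j\sim\pi$, the ridge parameter $\lambda=M^{-1/\tau}$, and the features
$$\varphi(x)=(K_{\tilde X,\tilde X}^{\dagger})^{1/2}\,\big(k(\tilde x_j,x)\big)_{j\le m},$$
where $K_{\tilde X,\tilde X}$ is the kernel matrix of the landmarks. Given a sample parameter $N\ge M$, let $\hat{\mathbf E}$ denote an average over $\lceil N\Lambda\rceil$ windows. For a random variable $Z$ computable from a window, define
$$\hat\Sigma=\hat{\mathbf E}[\varphi(X_t)\varphi(X_t)^\top]+\lambda I,\qquad \mathrm{Reg}_M(Z\mid X_t)=\varphi(\cdot)^\top\hat\Sigma^{-1}\hat{\mathbf E}[\varphi(X_t)Z].$$
Evaluating this function at a state costs $O(M\Lambda)$.

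To *split* $h=\mathrm{Reg}_M(Z\mid X_t)$ down to level $D\le M$, put $h^{(0)}=h$ and compute $h^{(i)}=\mathrm{Reg}_{2^{-i}M}(Z\mid X_t)$ for $1\le i\le i_*=\lfloor\log_2(M/D)\rfloor$. Then write
$$h=\sum_{i<i_*}\big(h^{(i)}-h^{(i+1)}\big)+h^{(i_*)}.$$
The term of index $i$ has level $2^{-i}M$.

**Pilot with memory $\nu$.** For one dictionary, let $\hat\psi=\hat\Sigma^{-1/2}\varphi$ and $\hat A_t=\hat{\mathbf E}[\hat\psi(X_0)\hat\psi(X_t)^\top]$ for $1\le t\le\nu$. Let $\Gamma$ be a circle isolating $\zeta$, and define
$$\hat W_0=I,\qquad \hat W_j=-\sum_{t=1}^j\hat A_t\hat W_{j-t},\qquad \hat Z_q=\frac1{2\pi \mathrm i}\oint_\Gamma z^q\Big(\sum_{j=0}^\nu z^{-j}\hat W_j\Big)^{-1}dz\quad(q=0,1).$$
Let $\hat s\,\hat c\,\hat b^\top$ be a best rank-one approximation of $\hat Z_0$, with $\hat s\ge0$ and unit vectors $\hat c,\hat b$. Put $\tilde\zeta=\overline{\hat c}^{\,\top}\hat Z_1\overline{\hat b}/\hat s$. The pilot returns, for $0\le i<\nu$,
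$$f_i=\hat\psi^\top\sum_{j=i}^{\nu-1}\tilde\zeta^{-j}\hat W_{j-i}\,\hat c,\qquad u_i=\hat\psi^\top\sum_{j=i}^{\nu-1}\tilde\zeta^{-j}\hat W_{j-i}^\top\,\hat b.\tag{1}$$
For $\nu=1$, this amounts to computing right and left eigenvectors of the Nyström kernel ridge regression estimator of [1].

**Cascades.** Fix levels $M_1\le M_2\le\cdots$. The *forward cascade* starts from $R_0=\sum_iu_i(X_{-i})$ and regresses the current residual on later and later frames:
$$g_\ell=\mathrm{Reg}_{M_\ell}(R_{\ell-1}\mid X_{\ell-1}),\qquad R_\ell=R_{\ell-1}-g_\ell(X_{\ell-1}).$$
The *backward cascade* starts from $R'_0=\sum_if_i(X_i)$ and moves the other way:
$$h_\ell=\mathrm{Reg}_{M_\ell}(R'_{\ell-1}\mid X_{-\ell}),\qquad R'_\ell=R'_{\ell-1}-h_\ell(X_{-\ell}).$$

**Multilevel quotient.** After a shift in time, the cascades give a sum $G=\sum_iG_i$ of functions of frames $t\le0$, and a sum $F=\sum_jF_j$ of functions of frames $t\ge0$. Let $F_j^+$ be $F_j$ shifted one step forward, and let $M_{ij}$ be the larger of the levels of $G_i$ and $F_j$. With $\hat{\mathbf E}_{ij}$ an average over $\lceil Q\Lambda/M_{ij}\rceil$ windows, the estimator is
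$$\hat\zeta=\frac{\sum_{i,j}\hat{\mathbf E}_{ij}[G_iF_j^+]}{\sum_{i,j}\hat{\mathbf E}_{ij}[G_iF_j]}.\tag{2}$$
Each average costs $\widetilde O(Q)$. If any step is undefined, we return $0$. The parameters are specified in Appendix D.

## 4 Learning bounds under a budget of kernel evaluations

**Assumptions.** Fix $a\ge1$, exponents $\tau,\alpha\in(0,1]$, and a circle $\Gamma\subset\mathbb C$ whose closed disc does not contain $0$. These are known to the algorithm.

**Assumption 4.1 (Embedding property).** *For $\pi$-almost every $x$ and all $\lambda\in(0,1]$, we have $\|\phi(x)\|^2\le a$ and $\|C_\lambda^{-1/2}\phi(x)\|^2\le a\lambda^{-\tau}$.*

Every bounded kernel satisfies this with $\tau=1$.

**Assumption 4.2 (Smoothing).** *We have $\mathcal K\mathcal K^*\preccurlyeq aL^\alpha$, and the chain has a transition density with respect to $\pi$ that is bounded by $a$.*

We call $\alpha=1$ the well-specified case. It says that $\mathcal K$ maps $L^2_\pi$ boundedly into $\mathcal H$, which is stronger than the regularity assumption of [1]. For $\alpha<1$, the eigenfunctions need not belong to $\mathcal H$. No smoothness is required of the left eigenfunctions.

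**Assumption 4.3 (Isolated eigenvalue).** *We have $\|(z-\mathcal K)^{-1}\|\le a$ on $\Gamma$. The spectrum of $\mathcal K$ inside $\Gamma$ is one algebraically simple eigenvalue $\zeta$.*

**Assumption 4.4 (Mixing).** *The law of $(X_0,X_t)$ is within $ae^{-t/a}$ of $\pi\otimes\pi$ in total variation.*

Mixing is used only to cut a trajectory into windows. The rates depend on
$$\gamma=\frac\alpha\tau,\qquad\kappa=\frac1{1+\gamma}.$$

For example, take a kernel of the Sobolev space $H^r$ on the $d$-dimensional torus, with $r>d/2$, and let $\pi$ have a density bounded above and below. If the transition density is bounded and $\mathcal K:L^2\to H^s$ is bounded for some $0<s\le r$, then $\tau=d/(2r)$, $\alpha=s/r$ and $\gamma=2s/d$ (see [16]).

**Rates.** Let $\varepsilon_T(Q)$ be the infimum of the errors $|\hat\zeta-\zeta|$ that can be guaranteed with probability $2/3$, uniformly under these assumptions, using $Q$ kernel evaluations and any number of independent windows of length $T$.

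**Theorem 4.5 (Lower bound).** *Let $a\ge100$ and $\Gamma=\{|z-\frac12|=\frac14\}$. There are $c,D_*>0$, depending only on $\gamma$, such that*
$$\varepsilon_T(Q)\ge c\,Q^{-(1-\kappa^T)/2}\qquad\text{whenever }Q^{\kappa^T}\ge D_*.$$

For $\alpha=1$, the systems in the proof also satisfy all the assumptions of [1], with spectral decay exponent $\beta=\tau$.

**Theorem 4.6 (Matching upper bound).** *Fix $T\ge1$ with $\kappa^T\ge3\kappa-1$, and put $\epsilon=Q^{-(1-\kappa^T)/2}$. The estimator (2) can be tuned to use $\widetilde O(Q)$ kernel evaluations and $\widetilde O(\epsilon^{-2})$ windows of length $T$, and to satisfy*
$$|\hat\zeta-\zeta|\lesssim\epsilon$$
*with probability $1-O(1/\log Q)$. The constants may depend on $T$.*

The condition holds for every $T$ if $\gamma\ge2$, and for $T=1$ if $\gamma\ge1$. In these cases the two theorems determine the minimax error up to logarithms. Each additional lag multiplies the gap to the parametric exponent by $\kappa$.

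In particular, let $\alpha=1$ and $T=1$. Up to logarithms, $n$ independent pairs give accuracy $n^{-1/2}$, and $n^{1+\tau}$ evaluations are necessary and sufficient to reach it. This is polynomially more than the $n^{1+\tau/(1+\tau)}$ evaluations with which [1] attains the optimal operator norm rate. For $\tau=1$, it is the size of the full kernel matrix.

The next result covers all exponents and also counts time.

**Theorem 4.7 (Arbitrary smoothing).** *Let $\nu=\lceil3/\gamma\rceil$ and $1\le J=O(\log\log Q)$. Put $T=J+2\nu$ if $\gamma\ge1$, and $T=2J+2\nu$ otherwise. The estimator (2) can be tuned to run in time $\widetilde O(Q)$ on $\widetilde O(Q)$ windows of length $T$, and to satisfy*
$$|\hat\zeta-\zeta|\le e^{O(J)}\,Q^{-(1-\kappa^J)/2}$$
*with probability $1-O(1/\log Q)$.*

By Theorems 4.5 and 4.7, the window length needed for error $\widetilde O(Q^{-1/2})$ is $\Theta(\log\log Q)$. For $\gamma\ge1$, it is $(1+o(1))\log\log Q/\log(1+\gamma)$.

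The exponent has a simple explanation. A regression at level $M$, followed by one step of the dynamics, shrinks the squared norm of the predictable part of the residual by $M^{-\gamma}$. The next term then needs $M^\gamma$ times fewer samples, so it can afford $M^\gamma$ times more landmarks. Hence $M_{\ell+1}=M_\ell^{1+\gamma}$. The bias matches the sampling error when $M_{T+1}=Q$. This gives $M_1=Q^{\kappa^T}$, and leaves $Q/M_1$ windows for the leading term.

**Dealing with a single trajectory.**

**Theorem 4.8 (Linear time).** *Suppose that the data are one stationary trajectory of $n$ states.*

1. *For all $\alpha,\tau\in(0,1]$, there is an estimator that uses at most $n$ kernel evaluations and $O(n)$ time, and satisfies*
$$|\hat\zeta-\zeta|\le n^{-1/2}(\log n)^{O(1)}$$
*with probability $1-O(1/\log n)$.*
2. *For $a$ and $\Gamma$ as in Theorem 4.5 and $n$ large, no algorithm with $n$ kernel evaluations can guarantee, with probability $2/3$, an error below*
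$$c\,n^{-1/2}(\log n)^{\log(5/4)/\log(1+\gamma)}.$$

In the Sobolev example, the dimension and the smoothness therefore affect only the constants and the power of the logarithm.

## 5 Conclusions

A trajectory is computationally more valuable than independent transitions. Each additional lag lowers the cost of an eigenvalue polynomially, and about $\log\log n$ lags give a nearly parametric rate in linear time.

The exact exponent for fixed $T$ remains open when $\kappa^T<3\kappa-1$. Our lower bounds use non-reversible chains and kernel access to the data, so reversibility or the structure of a particular kernel may allow further savings. Assumption 4.2 excludes deterministic dynamics on a continuous state space, and we have not tested the estimators numerically.

## Appendix A. Nyström features and regression

Throughout, $Q$ is large and $1\le M\le N\le Q$. A statement about one step holds *typically* if it fails with probability $O(1/\Lambda)$, conditionally on the earlier steps. We use $O(\log Q)$ such statements in all, so they hold together with probability $1-O(1/\log Q)$. We work on that event.

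We use two published results.

* **Nyström approximation** [17, Lemma 6]. Let $P$ be the orthogonal projection in $\mathcal H$ onto the span of $\phi(\tilde x_1),\dots,\phi(\tilde x_m)$. Under Assumption 4.1, if $m\ge\max(67,5a\lambda^{-\tau})\log\frac{4a}{\lambda\delta}$, then $\|(I-P)C_\lambda^{1/2}\|^2\le3\lambda$ with probability at least $1-\delta$. For $\lambda>\|C\|$ the conclusion is trivial.
* **Matrix Bernstein inequality** [18, Theorem 1.6]. Let $Y$ be a random real $m\times m$ matrix such that $\|Y\|$, $\|\mathbf EYY^\top\|$ and $\|\mathbf EY^\top Y\|$ are at most $b$. For $0<t\le1$, the average of $n$ independent copies is within $t$ of $\mathbf EY$ in operator norm, except with probability $2me^{-nt^2/(4b)}$.

For a dictionary of level $M$, define
$$\Sigma=\mathbf E[\varphi\varphi^\top]+\lambda I,\qquad\psi=\Sigma^{-1/2}\varphi,\qquad Uc=\psi^\top c,\qquad\Pi=UU^*,\qquad\hat I=\Sigma^{-1/2}\hat\Sigma\,\Sigma^{-1/2}.$$
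Then $\|U\|\le1$ and $\hat I=\hat{\mathbf E}[\psi\psi^\top]+I-U^*U$. Put $A_t=U^*\mathcal K^tU$.

**Lemma A.1.** *We have $|\psi(x)|^2\le aM$ almost everywhere. Typically, for any fixed number of lags $t$,*
$$\|(I-\Pi)\mathcal K\|^2\le4aM^{-\gamma},\qquad\|\hat I-I\|\le\tfrac12\sqrt{M/N},\qquad\big\|\hat{\mathbf E}[\psi(X_0)\psi(X_t)^\top]-A_t\big\|\le\tfrac12\sqrt{M/N}.$$

*Proof.* First,
$$|\psi(x)|^2=\sup_{h\in P\mathcal H}\frac{h(x)^2}{\langle h,C_\lambda h\rangle_{\mathcal H}}\le\|C_\lambda^{-1/2}\phi(x)\|^2\le aM.$$
The last two inequalities then follow from Bernstein's inequality with $b=aM$.

Let $L_P=\Phi^*P\Phi$. Typically $L-L_P\preccurlyeq3\lambda I$, so $L+\lambda\preccurlyeq4(L_P+\lambda)$. Hence
$$(I-\Pi)^2\preccurlyeq I-\Pi=\lambda(L_P+\lambda)^{-1}\preccurlyeq4\lambda(L+\lambda)^{-1}.$$
Assumption 4.2 now gives
$$\|(I-\Pi)\mathcal K\|^2\le4a\sup_{\mu\ge0}\frac{\lambda\mu^\alpha}{\mu+\lambda}\le4a\lambda^\alpha=4aM^{-\gamma}.\qquad\square$$

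**Lemma A.2.** *Let $v(x)=\mathbf E[Z\mid X_t=x]$. Then $\mathrm{Reg}_M(Z\mid X_t)=U(U^*v+\rho+\xi)$, where typically the following hold.*

*(a) $|\rho|\le\sqrt{M/N}\,\|(I-\Pi)v\|$ and $|\xi|\le\sqrt{M/N}\,\|Z\|$.*

*(b) If $\mathrm{Var}(Z\mid X_t)\le\sigma^2$, and $B$ is a linear map into a Hilbert space that is independent of the regression sample, then $\|B\xi\|\le\sigma\|B\|_{\mathrm{HS}}/\sqrt N$.*

*Proof.* Put $v^\perp=(I-\Pi)v$. Since $(I-U^*U)U^*v=U^*v^\perp$, the decomposition holds with
$$\rho=\hat I^{-1}\big(\hat{\mathbf E}[\psi v^\perp]-U^*v^\perp\big),\qquad\xi=\hat I^{-1}\hat{\mathbf E}\big[\psi(X_t)(Z-v(X_t))\big].$$
The vectors to the right of $\hat I^{-1}$ are centred averages. Their second moments are at most $aM\|v^\perp\|^2/(N\Lambda)$ and $aM\|Z\|^2/(N\Lambda)$. Typically $\|\hat I^{-1}\|\le2$, so Markov's inequality gives (a).

Conditionally on the inputs, $\xi$ is centred with covariance at most $\sigma^2\hat I^{-1}/(N\Lambda)$. Markov's inequality gives (b). $\square$

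**Lemma A.3 (Splitting).** *Suppose that $\gamma\ge1$, $1\le D\le M$ and $M^2\le DN$. Let $v=\mathcal Kv_0$ with $\|v_0\|,\|Z\|\lesssim1$. If the regression is split down to level $D$, each term of level $M'$ has squared norm $\lesssim D/M'$.*

*Proof.* By Lemmas A.1 and A.2(a), the regression at level $M'$ has squared distance $\lesssim M'^{-\gamma}+M'/N\lesssim D/M'$ from $v$. This bounds the differences. The last term has norm $\lesssim1$ and level below $2D$. $\square$

The bound on the transition density gives $\|\mathcal K\|_{\mathrm{HS}}^2\le a$. Moreover, if $Y$ depends on frames $\le t$ and $Y'$ on frames $\ge t+1$, the Markov property gives
$$\mathbf E[|Y|^2\mid X_{t+1}]\le a\|Y\|^2,\qquad\mathbf E[|Y'|^2\mid X_t]\le a\|Y'\|^2,\qquad\|YY'\|^2\le a\|Y\|^2\|Y'\|^2.\tag{3}$$

## Appendix B. Error of the pilot

**Lemma B.1.** *Fix $\nu$, and suppose that $\delta=M^{-\nu\gamma/2}+\sqrt{M/N}$ is small enough. Typically, each function in (1) equals $Uc$ for some $|c|\lesssim1$. Moreover, there are $f,g$ with*
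$$\mathcal Kf=\zeta f,\qquad\mathcal K^*g=\zeta g,\qquad\|f\|,\|g\|\lesssim1,\qquad|\langle g,f\rangle|\gtrsim1,$$
*such that*
$$\Big\|\sum_{i<\nu}\mathcal K^if_i-f\Big\|+\Big\|\sum_{i<\nu}(\mathcal K^*)^{i+1}u_i-g\Big\|\lesssim\delta.$$

*Proof.* **Population identities.** Put $E=(I-\Pi)\mathcal K$, so that $\|E\|\lesssim M^{-\gamma/2}$. Define $W_0=I$ and $W_{j+1}=-U^*\mathcal KE^jU$. Telescoping $\mathcal K^j-E^j$ in the two possible orders gives
$$E^jU=\sum_{i=0}^j\mathcal K^iUW_{j-i},\qquad U^*\mathcal KE^j=\sum_{i=0}^jW_{j-i}U^*\mathcal K^{i+1}.\tag{4}$$
Multiplying the first identity by $U^*\mathcal K$ shows that $W_j=-\sum_{t=1}^jA_tW_{j-t}$. For $z\in\Gamma$, put
$$W(z)=\sum_{j\ge0}z^{-j}W_j=I-U^*\mathcal K(z-E)^{-1}U.$$
Since $\mathcal K-E=UU^*\mathcal K$, the resolvent identity yields
$$W(z)^{-1}=I+U^*\mathcal K(z-\mathcal K)^{-1}U,\qquad\|W(z)^{-1}\|\le1+a.$$
Let $\mathcal P$ be the spectral projector of $\zeta$. It has rank one and norm $\lesssim1$, and
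$$Z_q:=\frac1{2\pi\mathrm i}\oint_\Gamma z^qW(z)^{-1}dz=\zeta^{q+1}U^*\mathcal PU.$$
As $\operatorname{tr}Z_0=\zeta-\operatorname{tr}(E\mathcal P)$, we can write $Z_0=s\,cb^\top$ with unit vectors $c,b$ and $s\asymp1$.

Normalize the eigenfunctions by $U^*f=c$ and $U^*g=b$. Then $\langle g,f\rangle=\zeta/s$ and $\|f\|\|g\|=\|\mathcal P\|\,|\langle g,f\rangle|\lesssim1$. Both norms are at least $1$, so both are $\lesssim1$. From $(\zeta-E)f=\zeta Uc$ and $(\zeta-E^*)g=\mathcal K^*Ub$ we get
$$f=\sum_{j\ge0}\zeta^{-j}E^jUc,\qquad\zeta g=\sum_{j\ge0}\zeta^{-j}(E^*)^j\mathcal K^*Ub.\tag{5}$$

**Perturbation.** By polar decomposition, $\hat\psi=O\hat I^{-1/2}\psi$ for an orthogonal matrix $O$. Rotating the features does not change (1), so we may take $O=I$.

Lemma A.1 gives $\|\hat A_t-A_t\|\lesssim\delta$, and hence $\|\hat W_j-W_j\|\lesssim\delta$ for $j\le\nu$. The terms $j>\nu$ of $W(z)$ sum to $O(\|E\|^\nu)=O(\delta)$. Therefore $\|\hat Z_q-Z_q\|\lesssim\delta$ and $\|\hat s\hat c\hat b^\top-scb^\top\|\lesssim\delta$. For a suitable choice of the phases of $c$ and $b$, it follows that
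$$|\hat c-c|+|\hat b-b|+|\tilde\zeta-\zeta|\lesssim\delta.$$
Truncate (5) to $j<\nu$, which costs $O(\delta)$, and insert (4). The resulting functions differ from those in (1) by $O(\delta)$. Renaming $\zeta g$ as $g$ completes the proof. $\square$

The same estimates hold on a fixed annulus around $\Gamma$, where the integrands are analytic and bounded. The trapezoidal rule with $O(\log Q)$ nodes therefore computes $\hat Z_q$ to accuracy $1/Q$, which does not affect the lemma.

## Appendix C. Cascades and multilevel averages

Put $q_0=1$ and $q_\ell=\prod_{i\le\ell}M_i^{-\gamma/2}$. Define the functions
$$e_\ell=\mathbf E[R_\ell\mid X_\ell=\cdot\,],\qquad e'_\ell=\mathbf E[R'_\ell\mid X_{-\ell}=\cdot\,].$$

**Lemma C.1.** *For every step $\ell\ge1$,*
$$\|R_\ell\|,\|R'_\ell\|\le e^{O(\ell)},\qquad\|e_\ell\|,\|e'_\ell\|\le e^{O(\ell)}\big(q_\ell+\sqrt{M_\ell/N}\big).$$
*Each of $g_\ell,h_\ell$ has the form $Uc$ in its own dictionary, with $|c|\le e^{O(\ell)}\big(q_{\ell-1}+\sqrt{M_\ell/N}\big)$.*

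*Proof.* By Lemma A.2(a),
$$g_\ell=U(U^*e_{\ell-1}+\rho+\xi),\qquad|\rho+\xi|\le2\sqrt{M_\ell/N}\,\|R_{\ell-1}\|.$$
In particular $\|R_\ell\|\le4\|R_{\ell-1}\|$, and $\|R_0\|\lesssim1$ by Lemma B.1. Since $R_\ell$ depends only on frames $\le\ell-1$,
$$e_\ell=\mathcal K^*(e_{\ell-1}-g_\ell)=\mathcal K^*(I-\Pi)e_{\ell-1}-\mathcal K^*U(\rho+\xi).\tag{6}$$
By Lemma A.1,
$$\|e_\ell\|\lesssim M_\ell^{-\gamma/2}\|e_{\ell-1}\|+4^\ell\sqrt{M_\ell/N}.$$
The levels are nondecreasing, so induction proves the forward bounds.

The backward bounds follow in the same way from
$$h_\ell=U(U^*\mathcal Ke'_{\ell-1}+\rho+\xi),\qquad e'_\ell=(I-\Pi)\mathcal Ke'_{\ell-1}-U(\rho+\xi).\qquad\square$$

**Lemma C.2.** *Let $\bar g=\mathbf E[G\mid X_0=\cdot\,]$ and $\bar f=\mathbf E[F\mid X_0=\cdot\,]$. Suppose that (2) has $O(\log^2Q)$ pairs $(i,j)$, and that $\|G_iF_j\|^2$ and $\|G_iF_j^+\|^2$ are at most $V/M_{ij}$. Then, with probability $1-O(1/\log Q)$,*
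$$|\hat\zeta-\zeta|\le\frac{|\langle\bar g,(\mathcal K-\zeta)\bar f\rangle|+2\sqrt{V/Q}}{|\langle\bar g,\bar f\rangle|-\sqrt{V/Q}},$$
*provided that the denominator is positive.*

*Proof.* The past and the future are independent given $X_0$. Thus the numerator and denominator of (2) have means $\langle\bar g,\mathcal K\bar f\rangle$ and $\langle\bar g,\bar f\rangle$. Each is a sum of $O(\log^2Q)$ independent averages with variance at most $V/(Q\Lambda)$. Apply Chebyshev's inequality and use $|\zeta|\le1$. $\square$

## Appendix D. Proofs of the upper bounds

### D.1 Proof of Theorem 4.6

**Parameters.** Set
$$M_\ell=Q^{\kappa^{T+1-\ell}}\quad(1\le\ell\le T+1),\qquad D=M_1,\qquad N=Q/M_T=M_T^\gamma.$$
Then $q_{\ell-1}^2=D/M_\ell$ and $\epsilon=q_T=q_{T-1}N^{-1/2}$. We have
$$M_T^2\le DN,\qquad N\ge\max(M_T,\epsilon^{-1}),\qquad\epsilon^{-1-2/\gamma}\le Q,\qquad M_T\,\epsilon\le1\ \text{ if }T\ge2.\tag{7}$$
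The first inequality restates the hypothesis $\kappa^T\ge3\kappa-1$. The hypothesis forces $\kappa\le\frac12$, so $\gamma\ge1$ and $N\ge\sqrt Q$, which gives the second. The third is equivalent to $(1+\kappa)\kappa^T\ge3\kappa-1$. For $T\ge2$ the hypothesis forces $\kappa<\frac25$, so $2\kappa+\kappa^T\le1$, which is the fourth.

**Estimator.** Run the pilot with $\nu=1$, level $\epsilon^{-1/\gamma}\le M_T$ and sample parameter $\epsilon^{-1-1/\gamma}$. By Lemma B.1,
$$\|f_0-f\|+\|\mathcal K^*u_0-g\|\lesssim\sqrt\epsilon.\tag{8}$$
If $T\ge2$, run $T$ steps of the forward cascade. If $T=1$, set $g_1=u_0$ and assign it level $M_1$; then $e_1=0$. Finally, compute $h=\mathrm{Reg}_{M_T}(f_0(X_1)\mid X_0)$ and take
$$G=\sum_{\ell=1}^Tg_\ell(X_{\ell-T}),\qquad F=h(X_0).$$
In (2), pair $g_T$ with $h$ itself. Pair each other $g_\ell$ with the terms of $h$ split down to level $D$.

Every step fits in a window of length $T$. By (7), the procedure uses $\widetilde O(Q)$ evaluations and $\widetilde O(Q/D)=\widetilde O(\epsilon^{-2})$ windows.

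**The right function.** Let $v=\mathcal Kf_0$. By (3), $\|v\|_\infty\lesssim1$ and $\mathrm{Var}(f_0(X_1)\mid X_0)\lesssim1$. Lemmas A.1 and A.2 give
$$h=v+v_1+U\xi,\qquad\|v_1\|\lesssim N^{-1/2}.$$
By Lemma A.2(b), for each function $y$ independent of the sample used for $h$, typically
$$|\langle y,h-v\rangle|\lesssim\|y\|N^{-1/2}.\tag{9}$$

**The left function.** By (7), $\sqrt{M_\ell/N}\le q_{T-1}$ for all $\ell\le T$. Lemma C.1, or Lemma B.1 when $T=1$, gives
$$\|g_\ell\|\lesssim q_{\ell-1},\qquad\|e_{T-1}\|\lesssim q_{T-1},\qquad\|g_T\|_\infty\lesssim\sqrt{M_T}\,q_{T-1}.$$
For $T\ge2$ we bound $e_T$ more precisely. In (6), use Lemma A.2(a) for $\rho$, and Lemma A.2(b) with $B=\mathcal K^*U$ for $\xi$. The conditional variance of $R_{T-1}$ is bounded by (3). This gives
$$\|e_T\|\lesssim q_T+\sqrt{M_T/N}\,q_{T-1}+N^{-1/2}=\epsilon+\sqrt{M_T}\,\epsilon+N^{-1/2}\lesssim\sqrt\epsilon.$$

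Now $\bar g=(\mathcal K^*)^{T-1}u_0-e_{T-1}+g_T$. Put $\Delta=\bar g-\zeta^{T-2}g$, so that
$$\mathcal K^*\Delta=(\mathcal K^*)^{T-1}(\mathcal K^*u_0-g)-e_T.$$
By (8),
$$\|\Delta\|\lesssim\sqrt\epsilon+q_{T-1},\qquad\|\mathcal K^*\Delta\|\lesssim\sqrt\epsilon.\tag{10}$$
For $T=1$, the first bound just says $\|\Delta\|\lesssim1$.

**Bias.** Since $f$ and $g$ are eigenfunctions,
$$\langle\bar g,(\mathcal K-\zeta)h\rangle=\langle(\mathcal K^*-\zeta)\Delta,\,h-v\rangle+\langle\mathcal K^*\Delta,\,(\mathcal K-\zeta)(f_0-f)\rangle.$$
By (8)–(10), its modulus is $\lesssim(\sqrt\epsilon+q_{T-1})N^{-1/2}+\epsilon\lesssim\epsilon$. Similarly,
$$\langle\bar g,h\rangle=\langle\mathcal K^*\bar g,f_0\rangle+\langle\bar g,h-v\rangle=\zeta^{T-1}\langle g,f\rangle+O(\sqrt\epsilon),$$
which is bounded away from zero.

**Variance.** Every term has a level $M\ge D$ and squared norm $\lesssim D/M$, apart from the unsplit $h$, whose norm is $\lesssim1$. For the terms of the splitting, this is Lemma A.3. By (3), all products of terms at different frames satisfy the hypothesis of Lemma C.2 with $V\lesssim D$.

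The only product at a single frame is $g_T(X_0)h(X_0)$. Apply Lemma A.2(b) to the map $c\mapsto g_T\cdot Uc$, whose squared Hilbert–Schmidt norm is at most $aM_T\|g_T\|^2$. We obtain
$$\|g_Th\|\le\|g_T\|\|v\|_\infty+\|g_T\|_\infty\|v_1\|+\|g_T\cdot U\xi\|\lesssim q_{T-1}\big(1+\sqrt{M_T/N}\big)\lesssim\sqrt{D/M_T}.$$
Lemma C.2 now gives $|\hat\zeta-\zeta|\lesssim\epsilon$. $\square$

### D.2 Proof of Theorem 4.7

Set
$$D=Q^{\kappa^J},\qquad\bar M=Q^{1/6},\qquad N=Q^{2/3},\qquad S=J+\nu,\qquad M_\ell=\min\big(D^{(1+\gamma)^{\ell-1}},\bar M\big).$$
Run the pilot with memory $\nu$ at level $\bar M$. Since $\nu\gamma\ge3$, Lemma B.1 gives
$$\|e'_0-f\|+\|\mathcal K^*e_0-g\|\lesssim Q^{-1/4}.$$

Run $S$ forward steps. The last $\nu$ levels equal $\bar M$, so $q_S\le Q^{-1/4}$. Since $M_1\le D$ and $M_{\ell+1}\le M_\ell^{1+\gamma}$, we have $q_{\ell-1}^2\le\min(1,D/M_\ell)$. Also $M_\ell/N\le Q^{-1/2}\le1/M_\ell$. Lemma C.1 yields
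$$\|e_S\|\le e^{O(S)}Q^{-1/4},\qquad\|g_\ell\|^2\le e^{O(S)}\min(1,D/M_\ell).\tag{11}$$

The backward cascade depends on $\gamma$.

* If $\gamma<1$, run $S'=S$ steps with the same levels. Then (11) holds for $e'_{S'}$ and the $h_\ell$.
* If $\gamma\ge1$, run $S'=\nu$ steps, all at level $\bar M$, and split $h_1$ down to level $1$. By Lemmas C.1 and A.3, $\|e'_{S'}\|\lesssim Q^{-1/4}$, and every term of level $M$ has squared norm $\lesssim1/M$.

Take
$$G=\sum_{\ell=1}^Sg_\ell(X_{\ell-1-S}),\qquad F=\sum_{\ell=1}^{S'}h_\ell(X_{S'-\ell}).$$
All steps fit in windows of length $S+S'=T$. As $G$ involves only frames $\le-1$, (3) shows that Lemma C.2 applies with $V=e^{O(S)}D$. Furthermore,
$$\bar g=(\mathcal K^*)^Se_0-e_S,\qquad\bar f=\mathcal K^{S'}e'_0-e'_{S'}.$$
These are within $e^{O(S)}Q^{-1/4}$ of $\zeta^{S-1}g$ and $\zeta^{S'}f$, respectively. Hence
$$|\langle\bar g,(\mathcal K-\zeta)\bar f\rangle|\le2\|\bar g-\zeta^{S-1}g\|\,\|\bar f-\zeta^{S'}f\|\le e^{O(S)}Q^{-1/2}.$$
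Since $S=O(\log\log Q)$, we also have $|\langle\bar g,\bar f\rangle|\ge e^{-O(S)}$ for large $Q$. This dominates $\sqrt{V/Q}$, and Lemma C.2 gives the error bound.

The pilot and each regression take time $\widetilde O(N\bar M^2+\bar M^3)=\widetilde O(Q)$, as does (2). $\square$

### D.3 Proof of Theorem 4.8(1)

Apply Theorem 4.7 with $J=\lceil\log\log Q/\log(1+\gamma)\rceil$. Then $Q^{\kappa^J}\le e$ and $e^{O(J)}=(\log Q)^{O(1)}$.

Cut the windows from the trajectory, leaving gaps of $\lceil2a\log n\rceil$ steps. Take $Q=n/\log^{c_1}n$ with $c_1$ large. Then the total length, the number of evaluations and the time are all at most $n$.

By the Markov property and Assumption 4.4, making one window independent of the preceding ones changes the joint law by at most $a/n^2$ in total variation. The windows are therefore within $a/n$ of independent ones. $\square$

## Appendix E. Proofs of the lower bounds

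We construct a chain in which one visible bit feeds back on itself through a delay line of $H$ hidden bits. Each hidden bit is more expensive to read than the previous one. The two hypotheses differ in whether the last link of the line is present.

### E.1 The systems

Fix $H\ge1$ and put $M_\ell=Q^{\kappa^{H+1-\ell}}$, assuming $M_1\ge D_*$. Set $d_0=\mu_0=1$ and, for $1\le\ell\le H$,
$$d_\ell=\lfloor M_\ell/\ell^2\rfloor,\qquad\mu_\ell=M_\ell^{-1/\tau},\qquad b_\ell=\mu_\ell^{\alpha/2}=\sqrt{M_\ell/M_{\ell+1}}.$$
Since $M_\ell\ge D_*^{(1+\gamma)^{\ell-1}}$, we can choose $D_*\ge80^2$, depending only on $\gamma$, so that
$$d_\ell\ge\frac{M_\ell}{2\ell^2},\qquad\sum_{\ell\ge1}b_\ell\le\frac1{80}.$$
Let $0<b_0\le1/80$. The two hypotheses are $w=0$ and $w=w_1:=b_H/(200H^2)$.

A state is $x=(j_\ell,s_\ell)_{\ell=0}^H$, with labels $j_\ell\in\{1,\dots,d_\ell\}$ and bits $s_\ell\in\{\pm1\}$. Let $\pi$ be uniform. The kernel is the same under both hypotheses:
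$$k(x,x')=\prod_{\ell=0}^H\Big(1+2d_\ell\mu_\ell\,\mathbf 1\{(j_\ell,s_\ell)=(j'_\ell,s'_\ell)\}\Big).$$
With $p_\circ=1+\frac12s_0s_0'$, the transition density with respect to $\pi$ is
$$p_w(x,x')=p_\circ\Big(1+\frac{b_0s_0s'_1}{p_\circ}\Big)\Big(1+\frac{ws_Hs'_0}{p_\circ}\Big)\prod_{\ell=1}^{H-1}(1+b_\ell s_\ell s'_{\ell+1}).\tag{12}$$
Define $B_\ell=b_\ell\cdots b_{H-1}w_1$ for $0\le\ell\le H$. Then $B_0=b_0B_1\le B_1\le\dots\le B_H\le1/80$, and
$$B_\ell=\frac1{200H^2}\sqrt{M_\ell/Q}\qquad(\ell\ge1).\tag{13}$$

**Lemma E.1.** *Both systems satisfy Assumptions 4.1–4.4 with $a=100$ and $\Gamma=\{|z-\frac12|=\frac14\}$. Their eigenvalues inside $\Gamma$ differ by at least $\frac12(4/3)^HB_0$.*

*Proof.* **Invariance.** The first three factors of (12) multiply to
$$1+\tfrac12s_0s_0'+b_0s_0s_1'+ws_Hs_0'+b_0w\big(\tfrac43s_0s_0'-\tfrac23\big)s_Hs_1'.\tag{14}$$
The remaining factors involve other bits. Hence $p_w$ averages to $1$ in each argument, so it is a transition density and $\pi$ is invariant.

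**Embedding.** We have $L=\bigotimes_\ell(\mathbf E_\ell+\mu_\ell I)$, where $\mathbf E_\ell$ averages coordinate $\ell$. In particular, the kernel is universal. Both $k(x,x)$ and $\operatorname{tr}L^\tau$ are at most
$$\prod_{\ell=0}^H(1+2d_\ell\mu_\ell^\tau)\le3\prod_{\ell\ge1}(1+2\ell^{-2})<100.$$
By symmetry, $\|C_\lambda^{-1/2}\phi(x)\|^2$ does not depend on $x$. It therefore equals $\operatorname{tr}L(L+\lambda)^{-1}$, which is at most $\lambda^{-\tau}\operatorname{tr}L^\tau$.

**Smoothing.** The operator $L^{-\alpha/2}\mathcal K$ is a tensor product. One factor comes from (14), and maps functions of coordinates $(0,1)$ to functions of coordinates $(0,H)$. Its Hilbert–Schmidt norm is at most $2$, because $w\le\mu_H^{\alpha/2}$.

For $1\le\ell<H$, the factor from coordinate $\ell+1$ to coordinate $\ell$ sends $1$ to $(1+\mu_\ell)^{-\alpha/2}$ and $s_{\ell+1}$ to $s_\ell$. It vanishes on their orthogonal complement, so its norm is $1$. Hence $\mathcal K\mathcal K^*\preccurlyeq4L^\alpha$.

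**Mixing and isolation.** Since $\sum_{\ell\ge0}b_\ell\le1/40$,
$$|p_w-p_\circ|\le\tfrac32(e^{1/20}-1)<\tfrac18.$$
Thus $\frac38\le p_w\le2$, and the chain mixes at rate $(5/8)^t$.

The operator $\mathcal K_\circ$ with density $p_\circ$ is self-adjoint with spectrum $\{0,\frac12,1\}$, and $\frac12$ is simple. Along the segment from $\mathcal K_\circ$ to $\mathcal K$, the resolvent on $\Gamma$ has norm at most $8$. So $\mathcal K$ has exactly one eigenvalue $\zeta$ inside $\Gamma$, and it is simple.

**Separation.** The span of $s_0,\dots,s_H$ is invariant under $\mathcal K_\circ$ and $\mathcal K$, with
$$\mathcal Ks_0=\tfrac12s_0+ws_H,\qquad\mathcal Ks_1=b_0s_0-\tfrac23b_0ws_H,\qquad\mathcal Ks_{\ell+1}=b_\ell s_\ell\quad(1\le\ell<H).$$
The perturbation argument also applies on this span, so $\zeta$ has an eigenfunction $\sum_\ell c_\ell s_\ell$. Its coefficients satisfy
$$b_0c_1=(\zeta-\tfrac12)c_0,\qquad\zeta c_\ell=b_\ell c_{\ell+1}\quad(1\le\ell<H),\qquad\zeta c_H=w(c_0-\tfrac23b_0c_1).$$
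These equations force $c_0\ne0$. For $w=0$ we have $\zeta=\frac12$. For $w=w_1$, elimination gives
$$(\zeta-\tfrac12)\big(\zeta^H+\tfrac23B_0\big)=B_0.$$
The claim follows from $|\zeta|\le\frac34$ and $B_0\le(3/4)^H$. $\square$

### E.2 What the kernel evaluations reveal

Call the bits $s_0$ *visible*. For $\ell\ge1$, say that the level-$\ell$ bit of a sampled state is *opened* once that state is queried together with another sampled state that has the same label $j_\ell$. Every answer is determined by the labels, the visible bits and the opened bits. Let $O_\ell$ be the total number of opened bits of level $\ell$.

**Lemma E.2.** *Every algorithm making at most $Q$ evaluations has $\mathbf E\,O_\ell\le8Q/d_\ell$.*

*Proof.* The labels are independent, uniform and independent of the bits. Condition on the algorithm's random seed, on all bits, and on the labels of the other levels. The algorithm can then be simulated with at most $Q$ adaptive equality tests on the level-$\ell$ labels.

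Consider a state that has taken part in fewer than $d_\ell/2$ tests, all negative. Given the answers so far and all other labels, its label is uniform on at least $d_\ell/2$ values. Its next test is therefore positive with probability at most $2/d_\ell$. Each test involves two states, so such states contribute at most $4Q/d_\ell$ to $\mathbf E\,O_\ell$.

At most $4Q/d_\ell$ states take part in $d_\ell/2$ or more tests. Adding the two contributions proves the lemma. $\square$

**Lemma E.3.** *Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the algorithm's output under $w=0$ and $w=w_1$. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le1/25$ in each of the following cases.*

1. *The data are independent windows of length $T\le H$.*
2. *The data are one trajectory of $Q$ states, and $b_0=M_1^{-1/2}$.*

*Proof.* By data processing, it suffices to bound the divergence for the seed, the labels, the visible bits and the opened bits. The seed and the labels have the same law under both hypotheses, so we condition on them.

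**The likelihood ratio.** Within each window, group the hidden bits $s_\ell(X_t)$ into *lines* according to the value of $t-\ell$. In the product of the densities (12) along the window, call the factor containing $b_0$ the *entrance* of its line, and the factor containing $w$ its *exit*. A line can have both only if the window contains at least $H+1$ transitions.

Under $w=0$ and given the visible bits, the lines are independent Markov chains in $\ell$, with $\mathbf E[s_{\ell+1}\mid s_\ell]=b_\ell s_\ell$ along each line. The likelihood ratio of the complete data is a product of factors $1+w_1\omega s_H$, one for each line with an exit. Here $\omega$ is a function of the visible bits and $|\omega|\le2$.

Now take the conditional expectation given the visible bits and any fixed set of hidden bits. The likelihood ratio remains a product over the lines with an exit, and the factor of a line is:

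* $1+\omega B_\ell s_\ell$, if $\ell$ is the highest level observed on the line;
* $1+\omega\omega'B_0$, with $|\omega'|\le2$ determined by the visible bits, if nothing is observed on the line and it has an entrance;
* $1$ otherwise.

**The chain rule.** Reveal first the visible bits in time order, and then the opened bits one at a time. The choice of the next bit depends only on those already revealed. So the product formula is the likelihood ratio at every stage.

In case 1, the visible bits leave the ratio equal to $1$. In case 2, each of them multiplies it by a number $R$ with $|R-1|\le4B_0$. Opening a bit of level $\ell$ changes at most one factor, and only if $\ell$ becomes the highest observed level on its line. Both the old and the new factor are then within $4B_\ell$ of $1$, so the multiplier satisfies $|R-1|\le9B_\ell$.

Each multiplier has conditional mean $1$ under $w=0$, and $-\log R\le-(R-1)+(R-1)^2$ for $|R-1|\le\frac12$. By Lemma E.2 and (13), the opened bits contribute at most
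$$81\sum_{\ell=1}^HB_\ell^2\,\frac{8Q}{d_\ell}\le\frac{1296}{200^2H^4}\sum_{\ell=1}^H\ell^2\le0.0324$$
to the divergence. In case 2, the visible bits add at most $16QB_0^2\le0.0004$. $\square$

### E.3 Proofs of Theorems 4.5 and 4.8(2)

By Lemma E.3 and Pinsker's inequality, $\mathbb P_0$ and $\mathbb P_1$ are at total variation distance less than $1/3$. An error guaranteed with probability $2/3$ under both hypotheses must therefore be at least half the distance between the two eigenvalues. By Lemma E.1 and (13), it is at least
$$\frac{(4/3)^H}{800H^2}\,b_0\sqrt{\frac{M_1}Q}\;\ge\;c\,(5/4)^H\,b_0\sqrt{\frac{M_1}Q}$$
for an absolute constant $c>0$.

For Theorem 4.5, take $H=T$ and $b_0=1/80$. Then $M_1=Q^{\kappa^T}$, which gives the stated bound.

For Theorem 4.8(2), take $Q=n$ and $b_0=M_1^{-1/2}$, and let $H$ be the largest integer with $n^{\kappa^H}\ge D_*$. The bound becomes $c\,(5/4)^Hn^{-1/2}$, and $H=\log\log n/\log(1+\gamma)-O(1)$. $\square$
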